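\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\MP}{MP}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cen}{Cen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\DHG}{\mathcal{DH}_G}

\begin{document}

\title{On the Convergence of the Polarization Process over Compact Groups in the Weak-$\ast$ Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a compact metrizable group, not necessarily Abelian, and let $(W_n)_{n\geq 0}$ be Ar{\i}kan's polarization process started from a channel $W$ with input alphabet $G$. For finite Abelian $G$, Nasser showed that the process has an almost sure weak-$\ast$ limit, which is a deterministic homomorphism channel. We prove that this conclusion holds for every channel over $G$ if and only if the identity component of $G$ is semisimple (possibly trivial). Over every other compact metrizable group, some channel yields a process that diverges almost surely. Two statements remain true for all $G$. If $W$ has a transition density, the process converges almost surely, even when the capacity is infinite. For arbitrary $W$, the probability that $W_n$ lies outside a fixed weak-$\ast$ neighborhood of the set of deterministic homomorphism channels is $O(n^{-1/2})$, uniformly in $W$. This order is attained on the two-dimensional torus.
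\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} are built by repeatedly turning two copies of a binary-input channel into one worse and one better channel. After many rounds, nearly all the resulting channels are close to noiseless or close to pure noise. Over larger finite alphabets, intermediate limits appear \cite{ParkBarg,SahebiPradhan,NasserTelatar}. When the transformation comes from a group operation, a typical synthetic channel reveals its input modulo a normal subgroup and almost nothing else.

Nasser \cite{Nasser} turned this description into a convergence theorem. He proved that over a finite Abelian group, the polarization process $(W_n)_{n\geq0}$ tends almost surely to a deterministic homomorphism channel in the noisiness/weak-$\ast$ topology of \cite{NasserTop}. His proof uses the fact that the symmetric capacity is a bounded martingale, together with the continuity of the capacity in that topology.

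Less is known for infinite groups. Sakai, Iwata and Fujisaki \cite{Sakai} proved multilevel polarization for erasure distributions over locally cyclic groups, and Ar{\i}kan \cite{Butterfly} discussed continuous alphabets. The closest result is due to Sriramu, Gavalakis, Kontoyiannis and Wagner \cite{Sriramu}. For connected compact Abelian groups, and assuming that the initial information is finite, they showed that the information martingale tends to zero almost surely, and that it exceeds a fixed level at time $n$ with probability $O(n^{-1/12})$. For a general channel over an infinite group, the capacity is infinite and this martingale is not available.

In this paper, we determine the compact metrizable groups over which the weak-$\ast$ convergence theorem of \cite{Nasser} holds for all channels. They are exactly the groups whose identity component is semisimple (Theorem \ref{theMain}). The theorem therefore holds over all finite and profinite groups, and over $SU(d)$ and $O(3)$. It fails over the circle and over $U(d)$. Over every compact metrizable group, we still obtain almost sure convergence for dominated channels, a class that contains all channels with a transition density or with finite capacity (Theorem \ref{theDominated}). With no assumption on the channel, we show that $W_n$ is close to the \emph{set} of deterministic homomorphism channels except with probability $O(n^{-1/2})$, and that this order cannot be improved in general (Theorem \ref{theRate}). All these results concern the weak-$\ast$ topology. In the setting of \cite{Sriramu}, this is a weaker mode of convergence than the one obtained there, so the two rates refer to different events.

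The proof of Theorem \ref{theRate} uses no martingale. It combines the degradation relation $W^{-+}\preceq W^{+-}$, known for binary channels from \cite{Schurch,Bardet}, with the classical bound on the total influence of a monotone function \cite{ODonnell}. To apply these over non-Abelian groups, we insert a channel with two-sided symmetry between $W^{---}$ and $W^{+-}$. The positive part of Theorem \ref{theMain} rests on a dichotomy for such channels over simple Lie groups: either one plus step nearly always reveals the input exactly, up to the center, or a few minus steps produce an absolutely continuous posterior with substantial probability. The first alternative is in the spirit of generic intersection theorems \cite{Mattila}, and the second is related to the smoothing of central measures \cite{Ragozin,Hare}.

Section \ref{secPrel} contains the preliminaries, and Section \ref{secProcess} describes the polarization process and its degradation relations. Section \ref{secRate} proves polarization in probability. Section \ref{secDom} treats dominated channels, and Section \ref{secMain} characterizes the groups over which the process always converges.

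\section{Preliminaries}
\label{secPrel}

\subsection{Channels and Blackwell Measures}

Throughout, $G$ is a compact metrizable group with identity element $1$, identity component $G^0$ and Haar probability measure $\pi_G$. ``Uniform'' means Haar distributed.

A \emph{channel over $G$} is a Markov kernel $W$ from $G$ to a standard Borel space. We write $Y\sim W(x)$ when $Y$ is an output for the input $x$. We write $V\preceq W$ if $V$ is degraded from $W$, i.e., if $V$ is obtained by passing the output of $W$ through a Markov kernel. We write $V\equiv W$ if each is degraded from the other. The channel $V\otimes W$ returns conditionally independent outputs of $V$ and $W$ for one common input.

Unless stated otherwise, $X$ is a uniform input, $Y$ is the output, and $P$ is the posterior distribution of $X$ given $Y$. Thus $P$ is a random element of the compact space $\Delta_G$ of probability measures on $G$. Its law is the \emph{Blackwell measure} $\MP_W$. It belongs to the space $\mathcal{MP}_b(G)$ of probability measures on $\Delta_G$ with barycenter $\pi_G$. This space is compact and metrizable in the weak-$\ast$ topology, and we fix a compatible metric $d_\ast$. Convergence of channels always means convergence of their Blackwell measures. For finite $G$, this is the noisiness/weak-$\ast$ topology \cite{NasserTop}.

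We say that $W$ is \emph{dominated} if $P\ll\pi_G$ almost surely. Equivalently, the law of $(X,Y)$ is absolutely continuous with respect to the product of its marginals. This holds if $W$ has a transition density with respect to a $\sigma$-finite measure, or if $I(X;Y)<\infty$. It is preserved by degradation and by finite products $\otimes$.

For a closed normal subgroup $H$, the \emph{deterministic homomorphism channel} $D_H$ maps $x$ to $xH$. The set of these channels is denoted by $\DHG$.

\subsection{Fourier Functionals}

Let $\widehat G$ be the countable set of irreducible unitary representations of $G$, up to equivalence. For $\rho\in\widehat G$ of dimension $d_\rho$ and $p\in\Delta_G$, let $\hat p(\rho)=\int\rho\,dp$. With $\|\cdot\|$ the Hilbert--Schmidt norm, define
$$a_\rho(\MP)=\frac1{d_\rho}\int\|\hat p(\rho)\|^2\,d\MP(p)\in[0,1],\qquad a_\rho(W)=a_\rho(\MP_W).$$
The function $a_\rho$ is weak-$\ast$ continuous. Writing $M=\hat P(\rho)=\E[\rho(X)|Y]$, we have
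\begin{equation}
\label{eqMMSE}
d_\rho\big(1-a_\rho(W)\big)=\E\|\rho(X)-M\|^2=\inf_\phi\E\|\rho(X)-\phi(Y)\|^2.
\end{equation}
In particular, $V\preceq W$ implies $a_\rho(V)\leq a_\rho(W)$.

\begin{lemma}
\label{lemChar}
A measure $\MP\in\mathcal{MP}_b(G)$ is the Blackwell measure of some $D_H$ if and only if $a_\rho(\MP)\in\{0,1\}$ for all $\rho\in\widehat G$. In that case, $H=\bigcap\{\ker\rho:a_\rho(\MP)=1\}$.
\end{lemma}
\begin{proof}
The posterior of $D_H$ is $X\pi_H$. The matrix $\hat\pi_H(\rho)$ is the projection onto the $H$-invariant vectors. Since $H$ is normal and $\rho$ is irreducible, it is the identity if $H\subset\ker\rho$, and zero otherwise. This proves necessity, and the formula for $H$ follows from the Peter--Weyl theorem for $G/H$.

Conversely, draw $P$ from $\MP$ and $X$ from $P$, and define $H$ by the stated formula. If $a_\rho=1$, then $\rho(X)$ is a function of $P$. Hence $XH$ is a function of $P$, and $\hat P(\rho)=\rho(X)$ whenever $H\subset\ker\rho$. Every other $\rho$ has $a_\rho\neq1$, so $\hat P(\rho)=0$. Thus $P$ and $X\pi_H$ have the same Fourier coefficients almost surely.
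\end{proof}

It follows that $\DHG$ is closed. By compactness, it also follows that a sequence of channels converges to an element of $\DHG$ as soon as each $a_\rho$ tends to $0$ or to $1$ along it.

\subsection{Facts about Compact Groups}

By a \emph{simple Lie group} we mean a compact connected Lie group whose Lie algebra is simple and non-Abelian. Its proper closed normal subgroups are finite and central. A compact connected group is \emph{semisimple} if it has no nontrivial continuous homomorphism to the circle. The trivial group is semisimple.

\begin{proposition}[{\cite[Ch.~9]{HM}}]
\label{propStructure}
A continuous surjective homomorphism of compact groups maps the identity component onto the identity component. Every semisimple compact connected group is the quotient of a (possibly infinite) product of simple Lie groups by a closed, totally disconnected, central subgroup.
\end{proposition}

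\begin{proposition}
\label{propAnalytic}
Let $L$ be a compact connected Lie group.
\begin{itemize}
\item[(a)] \cite[Prop.~3.4]{KM} For every finite-dimensional space $\mathcal E$ of real-analytic functions on $L$, there are $C,c>0$ such that $\pi_L\{|F|\leq t\|F\|_\infty\}\leq Ct^c$ for all nonzero $F\in\mathcal E$ and all $t>0$.
\item[(b)] (\L{}ojasiewicz's inequality, see \cite{BM}.) If $\varphi$ is real-analytic on $L$ and has a zero, there are $b,c>0$ such that $|\varphi(z)|\geq c\operatorname{dist}(z,\varphi^{-1}(0))^b$ for all $z\in L$.
\end{itemize}
\end{proposition}

In \cite{KM}, part (a) is stated on small balls, with the supremum taken over the ball. The form above follows by covering $L$ with finitely many balls, since each such supremum is a norm on $\mathcal E$.

\section{The Polarization Process}
\label{secProcess}

\subsection{Definitions and Notation}

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent input-output pairs of $W$, and let $U=X_1X_2^{-1}$. The channel $W^-$ takes $U$ to $(Y_1,Y_2)$, and $W^+$ takes $X_2$ to $(Y_1,Y_2,U)$. As kernels, both draw $Y_1\sim W(ux)$ and $Y_2\sim W(x)$. In $W^-$ the input is $u$, and $x$ is uniform and hidden. In $W^+$ the input is $x$, and $u$ is uniform and revealed.

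Both operations preserve $\preceq$, and $W\preceq W^+$. The Blackwell measures of $W^\pm$ depend only on $\MP_W$. For a word $s$ over $\{-,+\}$, the channel $W^s$ is obtained by applying the letters from left to right. The symbols $+^k$ and $-^k$ denote constant words of length $k$.

\begin{definition}
Let $B_1,B_2,\ldots$ be independent uniform signs, identified with $\pm1$ when convenient. The polarization process of $W$ is $W_n=W^{(B_1,\ldots,B_n)}$. We also define
$$q_\rho(W)=\Pb[a_\rho(W_n)\to0],\qquad e_\rho(W)=\inf_\phi\Pb[\phi(Y)\neq\rho(X)].$$
\end{definition}

Degradation can only increase $q_\rho$ and $e_\rho$. Moreover, $q_\rho(W^s)\leq2^{|s|}q_\rho(W)$, and $1-a_\rho\leq4e_\rho$ by \eqref{eqMMSE}. We will use L\'evy's zero-one law and the conditional Borel--Cantelli lemma \cite{Durrett} in the following forms.
\begin{itemize}
\item[(L1)] If the event $A$ is determined by the signs, then $\Pb[A|B_1,\ldots,B_n]\to\mathbf 1_A$ almost surely.
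\item[(L2)] Fix a class $\mathcal C$ of channels and a word $t$. Almost surely, if $W_n\in\mathcal C$ for infinitely many $n$, then $W_{n+|t|}=W_n^t$ for infinitely many of these $n$.
\end{itemize}

\subsection{Covariant Channels}

\begin{definition}
A channel $V$ is \emph{covariant} if $G$ has commuting measurable left and right actions on the output space such that $Y\sim V(x)$ implies $gYh\sim V(gxh)$, for all $g,x,h\in G$.
\end{definition}

If $V$ is covariant, then so are $V^-$ and $V^+$, with the actions
$$g(y_1,y_2)h=(gy_1,h^{-1}y_2),\qquad g(y_1,y_2,u)h=(y_1h,gy_2h,ug^{-1}).$$
For a covariant channel, $(gXh,gPh)$ has the same law as $(X,P)$. Hence
\begin{equation}
\label{eqQ}
Q=X^{-1}P\ \text{ is independent of $X$, and its law is invariant under conjugation.}
\end{equation}

\begin{lemma}
\label{lemCov}
Let $V$ be covariant and let $a=a_\rho(V)$.
\begin{itemize}
\item[(a)] $V^+\equiv V\otimes V$ and $V^{-+}\preceq V^{+-}$.
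\item[(b)] $\E[M^\ast M]=aI$ and $a_\rho(V^-)=a^2$.
\item[(c)] If $a>0$, then $1-a_\rho(V^{+^k})\leq2^{-k}/a$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $(Y_1,Y_2,U)$ is an output of $V^+$, then $(U^{-1}Y_1,Y_2)$ is an output of $V\otimes V$ and is independent of $U$. This gives the equivalence. Hence an output of $V^{+-}$ for the input $u$ amounts to $Y_1,Y_3\sim V(ux)$ and $Y_2,Y_4\sim V(x)$, with $x$ uniform and hidden. Draw an independent uniform $h$. Since $x$ and $xh$ are independent and uniform, $((Y_1,Y_2),(Y_3h,Y_4h))$ is an output of $V^-\otimes V^-\equiv V^{-+}$.

(b) For any channel $W$, we have $\E[\rho(U)|Y_1,Y_2]=M_1M_2^\ast$. Therefore
\begin{equation}
\label{eqMinus}
a_\rho(W^-)=\tr(A^2)/d_\rho,\qquad\text{where }A=\E[M^\ast M].
\end{equation}
For a covariant channel, $M\rho(h)$ has the law of $M$. So $A$ commutes with $\rho$, and $A=aI$ by Schur's lemma.

(c) By (a), $V^{+^k}$ provides $2^k$ conditionally independent outputs of $V$. Let $M_i$ be the corresponding matrices. By \eqref{eqQ}, the matrices $\rho(X)^\ast M_i$ are independent and identically distributed. Their mean is $\E[M^\ast M]=aI$, and their mean squared norm is $d_\rho a$. Thus $(2^ka)^{-1}\sum_iM_i$ estimates $\rho(X)$ with mean squared error at most $d_\rho2^{-k}/a$.
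\end{proof}

For any channel $W$, let $W^\circ$ be the channel that, on input $x$, draws independent uniform $g,h$ and outputs $(g,h,Y)$ with $Y\sim W(gxh)$. It is covariant under $g'(g,h,y)h'=(gg'^{-1},h'^{-1}h,y)$, and $a_\rho(W^\circ)=a_\rho(W)$. Define
$$\widetilde W=(W^-)^\circ.$$
The next lemma transfers results from covariant channels to arbitrary ones.

\begin{lemma}
\label{lemSandwich}
For every channel $W$, we have $W^{---}\preceq\widetilde W\preceq W^{+-}$ and $a_\rho(\widetilde W)\geq a_\rho(W)^2$.
\end{lemma}
\begin{proof}
On input $u$, the channel $W^{--}$ outputs $Y_i\sim W(X_i)$ for $1\leq i\leq4$, where $X_1,X_2,X_3$ are independent and uniform and $X_4=X_2X_1^{-1}uX_3$. Given an output $(g,h,Y_4)$ of $W^\circ$, we can simulate this: draw a uniform $X_1$, set $X_2=gX_1$ and $X_3=h$, and sample $Y_1,Y_2,Y_3$. Hence $W^{--}\preceq W^\circ$. Applying this to $W^-$ gives the first relation.

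On input $u$, the output of $W^{+-}$ contains independent uniform elements $g_1,g_2$, together with $Y_1\sim W(g_1ux)$ and $Y_2\sim W(g_2x)$, where $x$ is uniform. Since $g_2x$ is uniform and independent of $(g_1,g_2)$, the tuple $(g_1,g_2^{-1},(Y_1,Y_2))$ is an output of $\widetilde W$. This gives the second relation. The last claim follows from \eqref{eqMinus} and the Cauchy--Schwarz inequality.
\end{proof}

If $V$ is covariant and $K$ is a closed subgroup, let $V|_K$ be the covariant channel over $K$ obtained by restricting the input to $K$.

\begin{remark}
\label{remSide}
Suppose that the receiver of $V$ is told the coset $XK$, and measurably selects a representative $g$ of it. Then $(g^{-1}X,g^{-1}Y)$ is an input-output pair of $V|_K$, independent of $g$. So any decoder for $V|_K$ can be used for $V$ once $XK$ is known.
\end{remark}

\begin{lemma}
\label{lemRestrict}
We have $V^+|_K\equiv(V|_K)^+$, and $V^s|_K\preceq(V|_K)^s$ for every word $s$. If $\sigma$ is an irreducible constituent of $\rho|_K$, then $q_\sigma(V|_K)\leq q_\rho(V)$.
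\end{lemma}
\begin{proof}
The equivalence follows from Lemma \ref{lemCov}(a). If $(Y_1,Y_2)$ is an output of $(V|_K)^-$ and $h$ is uniform in $G$, then $(Y_1h,Y_2h)$ is an output of $V^-$ for the same input. Hence $V^-|_K\preceq(V|_K)^-$, and the relation for words follows by induction.

Let $\Pi$ be the orthogonal projection onto a copy of $\sigma$. Lemma \ref{lemCov}(b), Jensen's inequality and Remark \ref{remSide} give
$$d_\sigma a_\rho(V)=\E\|M\Pi\|^2\leq\E\big\|\E[\rho(X)|Y,XK]\,\Pi\big\|^2=d_\sigma a_\sigma(V|_K).$$
Applying this to $V^s$ gives $a_\rho(V^s)\leq a_\sigma((V|_K)^s)$ for every $s$, which proves the last claim.
\end{proof}

\section{Polarization of Arbitrary Channels in Probability}
\label{secRate}

Let $\psi(a)=a(1-a)$. On $[0,1]$, this function is $1$-Lipschitz and bounded by $1/4$.

\begin{lemma}
\label{lemInfluence}
If $V$ is covariant, then $\E\,\psi(a_\rho(V_n))\leq1/\sqrt{n+1}$.
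\end{lemma}
\begin{proof}
Let $f=a_\rho(V_{n+1})$. By Lemma \ref{lemCov}(a), replacing two consecutive signs $-+$ by $+-$ cannot decrease $f$. Hence $\E[B_jf]\geq\E[B_{j+1}f]$ for $1\leq j\leq n$, and so
$$(n+1)\E[B_{n+1}f]\leq\E\Big[\Big(f-\frac12\Big)\sum_{j=1}^{n+1}B_j\Big]\leq\frac{\sqrt{n+1}}2.$$
On the other hand, $V_n\preceq V_n^+$ and Lemma \ref{lemCov}(b) give
$$2\E[B_{n+1}f]=\E[a_\rho(V_n^+)-a_\rho(V_n^-)]\geq\E\,\psi(a_\rho(V_n)).$$
\end{proof}

\begin{theorem}
\label{theRate}
For every compact metrizable group $G$, every channel $W$ over $G$, every $\rho\in\widehat G$ and every $n\geq1$,
\begin{equation}
\label{eqRate}
\E\big[a_\rho(W_n)\big(1-a_\rho(W_n)\big)\big]\leq\frac8{\sqrt n}.
\end{equation}
For every $\epsilon>0$, there is a constant $C$, depending only on $G$, $d_\ast$ and $\epsilon$, such that
\begin{equation}
\label{eqDist}
\Pb[d_\ast(W_n,\DHG)\geq\epsilon]\leq\frac C{\sqrt n}.
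\end{equation}
Over the two-dimensional torus, there are $W$, $\rho$ and $\epsilon$ for which both left-hand sides are at least $c/\sqrt n$ for all $n\geq1$, with $c>0$.
\end{theorem}
\begin{proof}
The bound \eqref{eqRate} is trivial for $n\leq1024$, so assume that $n>1024$. Let $f=a_\rho(W_n)$ and $m=\lfloor n/6\rfloor\geq n/7$. For $1\leq j\leq m$, set $\xi_j=1$ if the block $(B_{3j-2},B_{3j-1},B_{3j})$ equals $(+,-,+)$, set $\xi_j=-1$ if it equals $(-,-,-)$, and set $\xi_j=0$ otherwise.

Fix $j$, and let $s$ and $t$ be the words before and after the $j$th block. Lemma \ref{lemSandwich} gives
$$(W^s)^{---t}\preceq\big(\widetilde{W^s}\big)^t\preceq(W^s)^{+-+t}.$$
Let $f_-\leq f_0\leq f_+$ be the values of $a_\rho$ at these three channels. Since $|t|\geq n/2$, Lemma \ref{lemInfluence} gives $\E\,\psi(f_0)\leq\sqrt{2/n}$. Also, $\E[\xi_jf]=\frac18\E[f_+-f_-]$. Therefore
$$\E[\psi(f)\mathbf 1_{\{\xi_j=-1\}}]=\frac18\E\,\psi(f_-)\leq\frac18\sqrt{\frac2n}+\E[\xi_jf].$$
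The $\xi_j$ are independent and centered, with variance $1/4$. Hence $\sum_j\E[\xi_jf]=\E[(f-\frac12)\sum_j\xi_j]\leq\sqrt m/4$.

The number $\Lambda$ of indices with $\xi_j=-1$ has mean $m/8$ and variance $7m/64$, so $\E(m/8-\Lambda)_+\leq\sqrt{7m}/16$. Summing over $j$, we obtain
$$\frac m8\E\,\psi(f)\leq\E[\psi(f)\Lambda]+\frac14\E\Big(\frac m8-\Lambda\Big)_+\leq\frac m8\sqrt{\frac2n}+\frac{\sqrt m}4+\frac{\sqrt{7m}}{64}.$$
Since $m\geq n/7$, this gives $\E\,\psi(f)\leq(\sqrt2+2\sqrt7+7/8)/\sqrt n\leq8/\sqrt n$.

By Lemma \ref{lemChar}, the compact set $\{\MP:d_\ast(\MP,\DHG)\geq\epsilon\}$ is covered by finitely many open sets $\{\psi(a_\rho)>\gamma\}$ with $\gamma>0$. Markov's inequality now gives \eqref{eqDist}.

For the last claim, let $G=(\mathbb R/2\pi\mathbb Z)^2$, and let $\iota:\mathbb R\to G$ be the injective homomorphism $\iota(t)=(t,\sqrt2t)$. Let $\Gamma_v$ be the channel $x\mapsto x+\iota(\zeta)$, where $\zeta$ is a centered Gaussian variable of variance $v$. Subtracting the two outputs shows that $\Gamma_v^-\equiv\Gamma_{2v}$. Since $\iota$ is injective, two outputs for the same input $x$ are equivalent to the pair formed by $\zeta_1-\zeta_2$ and $x+\iota((\zeta_1+\zeta_2)/2)$. These are independent, so $\Gamma_v^+\equiv\Gamma_{v/2}$.

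Thus $W=\Gamma_1$ gives $W_n\equiv\Gamma_{2^{-S_n}}$, where $S_n=B_1+\cdots+B_n$. For $\rho(x)=e^{ix_1}$ we have $a_\rho(\Gamma_v)=e^{-v}$, so $\Gamma_1$ and $\Gamma_{1/2}$ lie outside the closed set $\DHG$. Finally, $\Pb[S_n\in\{0,1\}]$ is of order $1/\sqrt n$.
\end{proof}

\section{Convergence for Dominated Channels}
\label{secDom}

We begin with two zero-one statements that hold for all channels. The second uses a bootstrapping argument of the kind introduced in \cite{ArikanTelatar}.

\begin{lemma}
\label{lemZeroOne}
Let $W$ be any channel and let $\rho\in\widehat G$. Almost surely:
\begin{itemize}
\item[(a)] $\limsup_na_\rho(W_n)\in\{0,1\}$.
\item[(b)] If $\liminf_ne_\rho(W_n^t)=0$ for some fixed word $t$, then $a_\rho(W_n)\to1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemmas \ref{lemCov}(c) and \ref{lemSandwich}, $a_\rho(W_n)\geq\epsilon$ implies $a_\rho(W_n^{+-+^k})\geq1-2^{-k}\epsilon^{-2}$. Apply (L2) for all rational $\epsilon>0$ and all $k$.

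(b) Clearly $e_\rho(W^\pm)\leq2e_\rho(W)$. The channel $W^{++}$ is built from four independent pairs $(X_i,Y_i)$. Its input is $X_4$, and its output determines every $Y_i$ and every $X_iX_4^{-1}$. A guess of $\rho(X_i)$ from $Y_i$ thus gives a guess of $\rho(X_4)$, and the errors are independent. A majority vote among three guesses gives $e_\rho(W^{++})\leq3e_\rho(W)^2$.

Consequently, while $e_\rho\leq2^{-10}$, two steps change $\log_2e_\rho$ by at most $-8$ if both signs are $+$, and by at most $+2$ otherwise. The random walk with these increments has mean step $-1/2$. With some probability $c_0>0$, it stays nonpositive and tends to $-\infty$. Hence, from any channel with $e_\rho\leq2^{-10}$, the error probability tends to zero with probability at least $c_0$.

Under the hypothesis of (b), (L2) shows that $e_\rho(W_n)\leq2^{-10}$ infinitely often. By (L1), $e_\rho(W_n)\to0$, and so $a_\rho(W_n)\to1$.
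\end{proof}

Let $\KL(p)\in[0,\infty]$ be the relative entropy of $p\in\Delta_G$ with respect to $\pi_G$. The symmetric capacity is $\E\KL(P)$. The next lemma truncates $\KL(P)$ before taking the expectation.

\begin{lemma}
\label{lemTrunc}
Let $W$ be any channel and let $\beta=\Pb[\KL(P)<\infty]$. With probability at least $\beta$, every limit point of $(\MP_{W_n})_{n\geq0}$ gives positive mass to $\{p:p\ll\pi_G\}$. In particular, $q_\rho(W)\geq\beta$ whenever $\rho(G)$ is infinite.
\end{lemma}
\begin{proof}
For $\kappa>0$, let $\varphi(x)=\min\{x/\kappa,1\}$ and $\Phi_\kappa(W)=\E\,\varphi(\KL(P))$. Let $k_1,k_2$ be the values of $\KL$ at the posteriors of two independent copies of $W$. Let $k^-,k^+$ be its values at the resulting posteriors of $W^-$ and $W^+$. Since $\KL$ is convex and invariant under translations and inversion, $k^-\leq\min\{k_1,k_2\}$. We claim that
$$\varphi(k^-)+\E[\varphi(k^+)|Y_1,Y_2]\leq\varphi(k_1)+\varphi(k_2).$$
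If $k_1$ or $k_2$ is infinite, this follows from $\varphi\leq1$. Otherwise, the chain rule gives $\E[k^+|Y_1,Y_2]=k_1+k_2-k^-$. By Jensen's inequality, the left-hand side is then at most $\varphi(k^-)+\varphi(k_1+k_2-k^-)$, and the claim follows from the concavity of $\varphi$.

Thus $\Phi_\kappa(W_n)$ is a supermartingale with values in $[0,1]$. Its limit is less than $1$ with probability at least $1-\Phi_\kappa(W)$, and this tends to $\beta$ as $\kappa\to\infty$. Since $\KL$ is lower semicontinuous, so is $\Phi_\kappa$ on $\mathcal{MP}_b(G)$. When the limit is less than $1$, every limit point therefore has $\Phi_\kappa<1$. This proves the first assertion.

If $a_\rho(W_n)\not\to0$, then Lemma \ref{lemZeroOne}(a) gives a limit point with $a_\rho=1$. Under that limit point, almost every $p$ is supported on a coset of $\ker\rho$. Such a coset is $\pi_G$-null when $\rho(G)$ is infinite.
\end{proof}

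\begin{theorem}
\label{theDominated}
Let $W$ be a dominated channel over a compact metrizable group $G$. Almost surely, there is an open normal subgroup $H$ such that $W_n\to D_H$ in the weak-$\ast$ topology.
\end{theorem}
\begin{proof}
Let $f(x|y)$ be a jointly measurable posterior density, and let $W'\succeq W$ be the channel with output $(Y,\lceil f(X|Y)\rceil)$. Almost every posterior of $W'$ has a bounded density, and hence finite relative entropy. By Lemma \ref{lemTrunc}, if $\rho(G)$ is infinite then $a_\rho(W_n)\leq a_\rho(W_n')\to0$ almost surely.

If $\rho(G)$ is finite, rounding $M$ to the nearest point of $\rho(G)$ shows that $e_\rho\leq C_\rho(1-a_\rho)$ for some constant $C_\rho$. Lemma \ref{lemZeroOne} then shows that $a_\rho(W_n)$ and $a_\rho(W'_n)$ each tend to $0$ or to $1$.

By Lemma \ref{lemChar}, almost surely $W_n\to D_H$ and $W_n'\to D_{H'}$ for some $H\supset H'$. By Lemma \ref{lemTrunc}, $\pi_G(H')>0$. Hence $H'$ is open, and so is $H$.
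\end{proof}

\section{The Groups over Which the Process Always Converges}
\label{secMain}

\subsection{A Dichotomy over Simple Lie Groups}

In this subsection, $L$ is a simple Lie group with center $Z$. We use the bi-invariant pseudometric $d(x,y)=\|\Ad x-\Ad y\|$, with open balls $\mathcal B(x,\delta)$. We write $|z|=d(z,1)$, which vanishes exactly on $Z$. Thus $e_{\Ad}$ is the least probability of error in guessing $XZ$.

The irreducible representations $\rho_\lambda$ of $L$ are indexed by their highest weights $\lambda=\sum_i\lambda_i\omega_i$, where the $\omega_i$ are the fundamental weights. Let $d_\lambda$ be the dimension of $\rho_\lambda$, and let $|\lambda|=\max_i\lambda_i$. For a fixed element $z$, the decay of normalized characters is known \cite{Ragozin,Hare}. We need a polynomial dependence on $|z|$, so we include a proof.

\begin{lemma}
\label{lemLie}
There are constants $b,c,C>0$, and a constant $C_\epsilon$ for each $\epsilon>0$, such that:
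\begin{itemize}
\item[(a)] $\pi_L\{g:d(gzg^{-1},w)\leq\delta\}\leq C_\epsilon\delta^c$ whenever $|z|\geq\epsilon$, $w\in L$ and $\delta>0$.
\item[(b)] $|\tr\rho_\lambda(z)|/d_\lambda\leq C|z|^{-b}|\lambda|^{-c}$ whenever $z\notin Z$ and $\lambda\neq0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The functions $g\mapsto d(gzg^{-1},w)^2$ lie in a fixed finite-dimensional space of analytic functions. The supremum of $d(gzg^{-1},w)$ over $g$ is at least half the diameter of the conjugacy class of $z$. This diameter is continuous in $z$, and it is positive outside $Z$ because $\Ad L$ has trivial center. So it is bounded below on $\{|z|\geq\epsilon\}$. Now apply Proposition \ref{propAnalytic}(a).

(b) Let $\rho_i$ be the fundamental representations of the universal cover of $L$, with unit highest weight vectors $v_i$. The functions $|\langle\rho_i(\cdot)v_i,v_i\rangle|$ are well defined on $L$. The representation $\rho_\lambda$ is generated by $v=\bigotimes_iv_i^{\otimes\lambda_i}$. Choose $i$ with $\lambda_i=|\lambda|$, and let
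$$F_z(g)=1-|\langle\rho_i(gzg^{-1})v_i,v_i\rangle|^2\in[0,1].$$
By Schur's lemma,
\begin{equation}
\label{eqCharacter}
\frac{|\tr\rho_\lambda(z)|}{d_\lambda}=\Big|\int\langle\rho_\lambda(gzg^{-1})v,v\rangle\,d\pi_L(g)\Big|\leq\int(1-F_z)^{|\lambda|/2}\,d\pi_L.
\end{equation}

Suppose that $F_z$ vanishes identically, and lift $z$ to the universal cover. Every vector in the orbit of $v_i$ is then an eigenvector of $\rho_i(z)$. The orbit is connected and spans the space, so $\rho_i(z)$ is scalar. The commutators $[z,g]$ lie in the finite group $\ker\rho_i$, and so they are trivial by connectedness. Hence $z\in Z$.

The analytic function $z\mapsto\int F_z\,d\pi_L$ therefore has zero set $Z$. Proposition \ref{propAnalytic}(b) gives $\|F_z\|_\infty\geq c_1|z|^{b_1}$ for some $b_1,c_1>0$. The functions $F_z$ lie in a fixed finite-dimensional space of analytic functions. By Proposition \ref{propAnalytic}(a), the set $\{F_z\leq|\lambda|^{-1/2}\}$ has measure at most $C_2(|\lambda|^{-1/2}|z|^{-b_1})^{c_2}$, for some $C_2,c_2>0$. Outside this set, the last integrand in \eqref{eqCharacter} is at most $\exp(-|\lambda|^{1/2}/2)$. Since $|z|$ is bounded, (b) follows. We take $c$ small enough to serve in both parts.
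\end{proof}

\begin{lemma}
\label{lemDichotomy}
There is an integer $r$, depending only on $L$, such that for every covariant channel $V$ over $L$ and every nontrivial $\sigma\in\widehat L$,
$$q_\sigma(V)\geq2^{-r-1}\,e_{\Ad}(V^+)^{2^r}.$$
\end{lemma}
\begin{proof}
Both sides depend only on $\MP_V$. By \eqref{eqQ}, we may therefore assume that $V$ is the channel $x\mapsto xQ$, whose output is its own posterior. Let $\eta=c/3$, with $c$ as in Lemma \ref{lemLie}. For $p\in\Delta_L$ and $j\geq1$, define the open set
$$A_j(p)=\{x:p(\mathcal B(x,2^{-j}))>2^{-j\eta}\}.$$
By taking a maximal disjoint family of the balls in this definition, we can cover $A_j(p)$ by at most $2^{j\eta}$ balls of radius $2^{1-j}$.

Let $Q_1,Q_2$ be independent copies of $Q$. Let $E_J$ be the event that $1\notin A_j(Q_1)\cap A_j(Q_2)$ for all $j\geq J$, and let $\theta_J=\Pb[E_J]$. The lemma follows from the two bounds
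\begin{equation}
\label{eqTwo}
e_{\Ad}(V^+)\leq\lim_{J\to\infty}\theta_J,\qquad q_\sigma(V)\geq2^{-r-1}\theta_J^{2^r}\quad\text{for every }J.
\end{equation}

\emph{The first bound.} Fix $\epsilon>0$. By \eqref{eqQ}, we may conjugate $Q_1$ by an independent uniform $g$ without changing the joint law. Let $j$ be large, and suppose that $gA_j(Q_1)g^{-1}\cap A_j(Q_2)$ contains a point $z$ with $|z|\geq2\epsilon$. Then the two coverings have centers $z_1,z_2$ with $|z_1|\geq\epsilon$ and $d(gz_1g^{-1},z_2)\leq2^{2-j}$. By Lemma \ref{lemLie}(a), this has probability at most $2^{2j\eta}C_\epsilon2^{(2-j)c}$, which is summable in $j$. By the Borel--Cantelli lemma, almost surely
$$\sup\{|z|:z\in A_j(Q_1)\cap A_j(Q_2)\}\longrightarrow0,$$
where the supremum of the empty set is $0$.

The receiver of $V^+\equiv V\otimes V$ observes $P_1=XQ_1$ and $P_2=XQ_2$. It therefore knows the open sets
$$A_j(P_1)\cap A_j(P_2)=X\big(A_j(Q_1)\cap A_j(Q_2)\big).$$
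In each nonempty one, it selects the first point $x_j$ of a fixed dense sequence. Outside $\bigcup_JE_J$, infinitely many of these sets are nonempty, and $\Ad x_j\to\Ad X$ along them almost surely. This proves the first bound in \eqref{eqTwo}.

\emph{The second bound.} Assume that $\theta_J>0$. On input $u$, the channel $V^-$ outputs $(P_1,P_2)=(uxQ_1,xQ_2)$, with $x$ uniform. Let $V_\bullet$ be the same channel with $(Q_1,Q_2)$ conditioned on $E_J$. It is covariant under the same actions as $V^-$, and $V^-$ is a mixture in which $V_\bullet$ has weight $\theta_J$.

Given $(P_1,P_2)$, restrict $P_1\times P_2$ to the pairs $(x_1,x_2)$ such that, for every $j\geq J$, either $x_1\notin A_j(P_1)$ or $x_2\notin A_j(P_2)$. Let $\nu$ be the image of this measure under $(x_1,x_2)\mapsto x_1x_2^{-1}$. The posterior of $V_\bullet$ is $\nu/\nu(L)$. The output law of $V_\bullet$ has density $\nu(L)/\theta_J$ with respect to that of $V^-$.

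If a ball of radius $2^{-j-1}$ contains a point $x\notin A_j(p)$, it lies in $\mathcal B(x,2^{-j})$, and so its $p$-measure is at most $2^{-j\eta}$. Using this in each of the two variables, we obtain
$$\nu(\mathcal B(u,2^{-j-1}))\leq2\cdot2^{-j\eta}\qquad(u\in L,\ j\geq J).$$
Let $U,U'$ be conditionally independent samples from the posterior of $V_\bullet$. Then $\Pb[d(U,U')<2^{-j-1}]\leq2^{1-j\eta}/\theta_J$ for $j\geq J$. Hence $\Pb[d(U,U')<\delta]\leq C'\delta^\eta$ for all $\delta>0$, where $C'$ may depend on $V$ and $J$. By Lemma \ref{lemLie}(b),
$$a_{\rho_\lambda}(V_\bullet)=\frac{\E\tr\rho_\lambda(U^{-1}U')}{d_\lambda}\leq C'\delta^\eta+C\delta^{-b}|\lambda|^{-c}.$$
Taking $\delta=|\lambda|^{-c/(b+\eta)}$ gives $a_{\rho_\lambda}(V_\bullet)=O(|\lambda|^{-c'})$, where $c'=c\eta/(b+\eta)$ depends only on $L$.

By Weyl's dimension formula, $d_\lambda$ grows at most polynomially in $|\lambda|$. Choose $r$, depending only on $L$, such that $\sum_{\lambda\neq0}d_\lambda^2|\lambda|^{-c'2^r}<\infty$. By Lemma \ref{lemCov}(b), the posterior $P$ of $V_\bullet^{-^r}$ satisfies
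$$\E\sum_\lambda d_\lambda\|\hat P(\rho_\lambda)\|^2=\sum_\lambda d_\lambda^2\,a_{\rho_\lambda}(V_\bullet)^{2^r}<\infty.$$
By Plancherel's theorem, $P$ almost surely has a square-integrable density, so $\KL(P)<\infty$.

The channel $V^{-^{r+1}}$ uses $2^r$ copies of $V^-$. With probability $\theta_J^{2^r}$, independently of the input, all of them act as $V_\bullet$. So $V^{-^{r+1}}$ is degraded from the channel that acts as $V_\bullet^{-^r}$ with this probability, reveals its input otherwise, and reports which case occurred. Applying Lemma \ref{lemTrunc} to that channel gives $q_\sigma(V^{-^{r+1}})\geq\theta_J^{2^r}$. The second bound in \eqref{eqTwo} follows.
\end{proof}

\subsection{Groups with a Semisimple Identity Component}

Suppose that $L$ is a normal subgroup of a larger group. Decoding over $L$ requires the coset of the input modulo $L$, which the receiver need not know. The next lemma removes this requirement. We write $\Cen_K(L)$ for the centralizer of $L$ in $K$.

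\begin{lemma}
\label{lemCentralizer}
Let $K$ be a compact metrizable group, let $L$ be a closed normal subgroup that is a simple Lie group, and let $V$ be covariant over $K$. From the output of $V^+$, the input can be guessed modulo $\Cen_K(L)$ with error probability at most $2e_{\Ad}(V^-|_L)$.
\end{lemma}
\begin{proof}
Let $e=e_{\Ad}(V^-|_L)$; this infimum is attained by guessing a most likely value. Let $Z$ be the center of $L$, which is normal in $K$. Let $\Omega=(Y_1,Y_2,UL)$, where $U=X_1X_2^{-1}$. By Remark \ref{remSide}, $UZ$ can be guessed from $\Omega$ with error probability $e$.

Fix $\ell\in L$. The pair $(X_1\ell,Y_1\ell)$ has the law of $(X_1,Y_1)$, and $X_1\ell X_2^{-1}L=UL$. Hence $X_1\ell X_2^{-1}Z$ can also be guessed from $\Omega$ with error probability $e$.

Let $(X_1z_1,X_2z_2)$ be a conditionally independent copy of $(X_1,X_2)$ given $\Omega$. With probability at least $1-2e$, the guess is correct for both copies. In that case $z_1\ell z_2^{-1}\in\ell Z$, that is,
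$$\ell^{-1}z_1\ell\in Zz_2.$$
If $z_1\notin\Cen_K(L)$, the solutions $\ell$ of this relation form at most $|Z|$ cosets of a proper closed subgroup of the connected group $L$. They are then a $\pi_L$-null set. Averaging over $\ell$ gives $\Pb[z_1\in\Cen_K(L)]\geq1-2e$.

The receiver of $V^+$ knows $\Omega$ and $U$. It samples $X_1z_1$ using $\Omega$, and outputs $U^{-1}X_1z_1=X_2z_1$.
\end{proof}

\begin{lemma}
\label{lemExact}
Suppose that $G^0$ is semisimple, and let $\rho\in\widehat G$. If $V$ runs through a sequence of covariant channels over $G$ with $q_\rho(V)\to0$ and $a_\rho(V)\to1$, then $e_\rho(V^{++})\to0$.
\end{lemma}
\begin{proof}
Let $N=\ker\rho$. By Proposition \ref{propStructure}, $G^0$ is topologically generated by commuting simple Lie subgroups $L_j$, the images of the factors of a product. The Lie group $\rho(G)$ has no small subgroups, so all but finitely many $L_j$ lie in $N$. Call the others $L_1,\ldots,L_k$, where possibly $k=0$, and let $S=L_1\cdots L_k$. Then $\rho(S)$ is the identity component of $\rho(G)$, so $K=SN$ is an open normal subgroup of $G$.

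We check that $L_1,\ldots,L_k$ are normal in $K$. A conjugate $gL_ig^{-1}$ is non-Abelian and normal in $G^0$, so it fails to commute with some $L_j$. The intersection of these two groups contains a nontrivial connected set of commutators and is normal in both, so the two groups are equal. Thus $G$ permutes the $L_j$. Since $N$ is normal, $G$ permutes $L_1,\ldots,L_k$, and $S$ is normal. The closed normal subgroup $N\cap S$ of $S$ contains no simple factor, so it is finite. It contains all commutators of $N$ with the connected group $S$, so these are trivial. Hence $N$ centralizes $S$, which proves the assertion.

For $i\leq k$, let $\sigma_i$ be a nontrivial irreducible constituent of $\rho|_{L_i}$. By Lemma \ref{lemRestrict},
$$q_{\sigma_i}(V^-|_{L_i})\leq q_\rho(V^-)\leq2q_\rho(V)\to0.$$
Lemma \ref{lemDichotomy} gives $e_{\Ad}((V^-|_{L_i})^+)\to0$. By Lemmas \ref{lemCov}(a) and \ref{lemRestrict},
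$$(V^-|_{L_i})^+\equiv V^{-+}|_{L_i}\preceq V^{+-}|_{L_i}\preceq(V|_K)^{+-}|_{L_i}.$$
Apply Lemma \ref{lemCentralizer} to $(V|_K)^+$ and to each $L_i$. It shows that the input of $(V|_K)^{++}\equiv V^{++}|_K$ can be guessed modulo $\bigcap_i\Cen_K(L_i)=\Cen_K(S)$ with vanishing error probability. The group $F=\rho(\Cen_K(S))$ lies in the center of the semisimple Lie group $\rho(K)=\rho(S)$, so it is finite.

We now decode $V^{++}$. Since $a_\rho(V)\to1$, the receiver has an estimate $M$ with $\E\|\rho(X)-M\|^2\to0$. It first uses $M$ to find the component of $\rho(X)$ in $\rho(G)$, which determines $XK$. By Remark \ref{remSide} and the previous paragraph, it then finds the finite set $\rho(X)F$. The points of this set are separated by a fixed positive distance, so it finally uses $M$ to select $\rho(X)$. Each step fails with vanishing probability.
\end{proof}

\subsection{Groups with a Toral Quotient}

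In this subsection, $G$ is a compact Lie group whose identity component $T$ is a nontrivial torus, and $\rho\in\widehat G$ is nontrivial on $T$. For $m\geq1$, let $T_m=\{t\in T:t^m=1\}$, a finite normal subgroup of $G$.

Let $\mathcal P$ be a finite set of primes, let $\theta\in(0,1)$ and let $\delta\geq0$. Define the channel $R=R(\mathcal P,\theta,\delta)$ as follows. Select each prime of $\mathcal P$ independently with probability $\theta$, and let $m$ be the product of the selected primes. Draw $\zeta$ uniformly from the ball of radius $\delta$ around $1$ in $T$, with $\zeta=1$ if $\delta=0$. On input $x$, output $(m,x\zeta T_m)$.

For $\delta=0$, this is an erasure model of the type studied in \cite{Sakai}. For $\delta>0$, it is dominated, since it is degraded from $x\mapsto x\zeta$. The next two lemmas show that $R$ can be very informative at a late time while contributing almost nothing up to a prescribed time.

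\begin{lemma}
\label{lemLate}
Fix $\mathcal P$ and $\theta$. For every sufficiently large $n$, there is $\delta>0$ such that $\E\,a_\rho(R_n)\geq1-2\theta$.
\end{lemma}
\begin{proof}
First let $\delta=0$. We have $T_{m}T_{m'}=T_{\operatorname{lcm}(m,m')}$ and $T_{m}\cap T_{m'}=T_{\gcd(m,m')}$. Therefore
$$R^-\succeq R(\mathcal P,2\theta-\theta^2,0),\qquad R^+\succeq R(\mathcal P,\theta^2,0).$$
The input is revealed when $m=1$, so $a_\rho(R_n)\geq(1-\theta_n)^{|\mathcal P|}$, where $\theta_n$ is the erasure probability process of a binary erasure channel with parameter $\theta$. Since $\Pb[\theta_n\to0]=1-\theta$ \cite{Arikan}, we have $\E\,a_\rho(R_n)>1-2\theta$ for large $n$.

For a fixed word $s$, the joint law of the input and output of $R^s$ lives on a fixed compact space and is weakly continuous at $\delta=0$. The infimum in \eqref{eqMMSE} can be restricted to continuous $\phi$. Hence $a_\rho(R^s)$ is lower semicontinuous at $\delta=0$, and the lemma follows.
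\end{proof}

\begin{lemma}
\label{lemHidden}
Let $W$ be a dominated channel whose output determines $XT$. For all $n$, $\theta$ and $\epsilon>0$, there is a finite set of primes $\mathcal P$ such that
$$a_\rho\big((W\otimes R(\mathcal P,\theta,\delta))^s\big)\leq a_\rho(W^s)+\epsilon\qquad\text{whenever }|s|\leq n\text{ and }\delta\geq0.$$
\end{lemma}
\begin{proof}
Fix $s$ and let $k=2^{|s|}$. We first show that
\begin{equation}
\label{eqLargePrime}
a_\rho((W\otimes D_{T_p})^s)\to a_\rho(W^s)\qquad\text{as }p\to\infty.
\end{equation}
By the recursive construction, there is an index $i$ such that $W^s$ has input $U_i$ and output $\Omega=(Y_1,\ldots,Y_k,U_1,\ldots,U_{i-1})$. Here $(U_l)_{l\leq k}$ is the image of the inputs $(X_l)_{l\leq k}$ under a measure-preserving bijection of $G^k$. This bijection and its inverse are given by group words. So the two vectors determine each other modulo any normal subgroup.

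Given $\Omega$, the vector $(U_i,\ldots,U_k)$ has a density $f$. Let $\Pi_p$ and $\Pi$ be the operators that average over the cosets of $T_p^{k-i+1}$ and of $T^{k-i+1}$. The conditional expectation of $\rho(U_i)$ given the output of $(W\otimes D_{T_p})^s$ is $\Pi_p(f\rho)/\Pi_pf$, evaluated at $(U_i,\ldots,U_k)$, where $\rho$ is applied to the first coordinate.

Since $\pi_{T_p}\to\pi_T$ weakly, $\Pi_p\to\Pi$ strongly in $L^1$. The ratio therefore converges in probability to $\Pi(f\rho)/\Pi f$. This limit equals $\E[\rho(U_i)|\Omega]$, because $\Omega$ determines every coset $U_lT$. Bounded convergence gives \eqref{eqLargePrime}.

Choose the primes in $\mathcal P$ so large that the two sides of \eqref{eqLargePrime} differ by at most $\epsilon/2$ for all $|s|\leq n$. Take enough of them that $(1-\theta^{2^n})^{|\mathcal P|}\leq\epsilon/2$. Now condition on the moduli $m_1,\ldots,m_k$ of the $k$ copies of $R$, which are independent of the inputs. Except with probability at most $\epsilon/2$, some $p\in\mathcal P$ divides all of them. In that case, the outputs of these copies can be simulated from the cosets $X_lT_p$. The lemma follows.
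\end{proof}

\subsection{The Characterization}

\begin{theorem}
\label{theMain}
Let $G$ be a compact metrizable group.
\begin{itemize}
\item[(a)] Suppose that $G^0$ is semisimple. For every channel $W$ over $G$, almost surely there is a closed normal subgroup $H$ such that $W_n\to D_H$ in the weak-$\ast$ topology.
\item[(b)] Suppose that $G^0$ is not semisimple. There is a channel $W$ over $G$ such that $(W_n)_{n\geq0}$ almost surely has no weak-$\ast$ limit, and does not converge in distribution.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix $\rho\in\widehat G$, and work on the event that $a_\rho(W_n)\not\to0$. By (L1), $q_\rho(W_n)\to0$. By Lemma \ref{lemZeroOne}(a), $a_\rho(W_n)\to1$ along a subsequence. Along this subsequence, Lemma \ref{lemSandwich} gives
$$a_\rho(\widetilde{W_n})\to1,\qquad q_\rho(\widetilde{W_n})\leq q_\rho(W_n^{---})\leq8q_\rho(W_n)\to0.$$
By Lemmas \ref{lemSandwich} and \ref{lemExact},
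$$e_\rho(W_n^{+-++})\leq e_\rho\big((\widetilde{W_n})^{++}\big)\to0$$
along the same subsequence. Lemma \ref{lemZeroOne}(b) now gives $a_\rho(W_n)\to1$.

Thus, almost surely, each of the countably many sequences $a_\rho(W_n)$ tends to $0$ or to $1$. Lemma \ref{lemChar} completes the proof of (a).

(b) The closure of the commutator subgroup of $G^0$ is a proper subgroup of $G^0$, and it is normal in $G$. Hence some $\rho\in\widehat G$ is trivial on it but not on $G^0$. By Proposition \ref{propStructure}, the identity component $T=\rho(G^0)$ of $\rho(G)$ is a nontrivial torus. Composing a channel over $\rho(G)$ with the homomorphism $\rho$ commutes with both polar operations up to equivalence, and it preserves $a_\rho$. We may therefore replace $G$ by $\rho(G)$.

We construct dominated channels $W^{(j)}$ and times $n_1<n_1'<n_2<n_2'<\cdots$, starting from $W^{(0)}=D_T$. Suppose that $W^{(j-1)}$ is given. Every open subgroup contains $T$, so Theorem \ref{theDominated} allows us to choose $n_j$ with
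$$\E\,a_\rho\big(W^{(j-1)}_{n_j}\big)\leq2^{-j}.$$
Apply Lemma \ref{lemHidden} to $W^{(j-1)}$, with $n=n_j$ and $\theta=\epsilon=2^{-j}$, to obtain a set $\mathcal P_j$. By Lemma \ref{lemLate}, choose $n_j'>n_j$ and $\delta_j>0$ such that $R^{(j)}=R(\mathcal P_j,2^{-j},\delta_j)$ satisfies $\E\,a_\rho(R^{(j)}_{n_j'})\geq1-2^{1-j}$. Set $W^{(j)}=W^{(j-1)}\otimes R^{(j)}$.

Let $W=D_T\otimes R^{(1)}\otimes R^{(2)}\otimes\cdots$. For each word $s$, the output $\sigma$-algebras of $(W^{(j)})^s$ increase to that of $W^s$. By martingale convergence, $a_\rho(W^s)=\lim_ja_\rho((W^{(j)})^s)$. It follows that
$$\E\,a_\rho(W_{n_j})\leq2^{-j}+\sum_{i\geq j}2^{-i}=3\cdot2^{-j},\qquad\E\,a_\rho(W_{n_j'})\geq1-2^{1-j}.$$
The errors are summable, so $a_\rho(W_{n_j})\to0$ and $a_\rho(W_{n_j'})\to1$ almost surely. Since $a_\rho$ is continuous, both assertions follow.
\end{proof}

\begin{corollary}
Let $F:\mathcal{MP}_b(G)\to\mathbb R$ be weak-$\ast$ continuous. If $G^0$ is semisimple, or if $W$ is dominated, then almost surely $F(\MP_{W_n})\to F(\MP_{D_H})$, where $D_H$ is the limit of the process.
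\end{corollary}

\section{Discussion}

The theorem of \cite{Nasser} is the case of Theorem \ref{theMain}(a) in which $G$ is finite and Abelian. Among compact metrizable Abelian groups, it holds for all channels exactly when the group is totally disconnected. When convergence fails, Theorem \ref{theRate} shows that $W_n$ is still likely to be near some $D_H$ at each large time, although the subgroup $H$ may keep changing.

For infinite groups, we have made no claim about the noisiness metric or about the limit of the symmetric capacity, which is not weak-$\ast$ continuous. We have also not determined the distribution of the limiting subgroup.

\begin{thebibliography}{99}

\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, pp. 3051--3073, 2009.

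\bibitem{ParkBarg} W. Park and A. Barg, ``Polar codes for $q$-ary channels, $q=2^r$,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.

\bibitem{SahebiPradhan} A. G. Sahebi and S. S. Pradhan, ``Multilevel polarization of polar codes over arbitrary discrete memoryless channels,'' arXiv:1107.1535, 2011.

\bibitem{NasserTelatar} R. Nasser and E. Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' arXiv:1311.3123, 2013.

\bibitem{Nasser} R. Nasser, ``On the convergence of the polarization process in the noisiness/weak-$\ast$ topology,'' arXiv:1810.10821, 2018.

\bibitem{NasserTop} R. Nasser, ``Topological structures on DMC spaces,'' \emph{Entropy}, vol. 20, no. 5, 2018.

\bibitem{Sakai} Y. Sakai, K. Iwata, and H. Fujisaki, ``Countably infinite multilevel source polarization for non-stationary erasure distributions,'' arXiv:1904.11721, 2019.

\bibitem{Butterfly} E. Ar{\i}kan, ``Entropy polarization in butterfly transforms,'' \emph{Digital Signal Processing}, vol. 119, 103207, 2021.

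\bibitem{Sriramu} S. M. Sriramu, L. Gavalakis, I. Kontoyiannis, and A. B. Wagner, ``Polarization on bounded Euclidean spaces and more general compact groups,'' arXiv:2610.32760, 2026.

\bibitem{Schurch} C. Sch\"urch, ``A partial order for the synthesized channels of a polar code,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{Bardet} M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{Ragozin} D. L. Ragozin, ``Central measures on compact simple Lie groups,'' \emph{J. Funct. Anal.}, vol. 10, 1972.

\bibitem{Hare} K. E. Hare, D. C. Wilson, and W. L. Yee, ``Pointwise estimates of the size of characters of compact Lie groups,'' \emph{J. Austral. Math. Soc. Ser. A}, vol. 69, 2000.

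\bibitem{HM} K. H. Hofmann and S. A. Morris, \emph{The Structure of Compact Groups}, 3rd ed. De Gruyter, 2013.

\bibitem{KM} D. Y. Kleinbock and G. A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol. 148, 1998.

\bibitem{BM} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.

\bibitem{Durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{ArikanTelatar} E. Ar{\i}kan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, pp. 1493--1495, 2009.

\end{thebibliography}

\end{document}
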